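# A SHORT PROOF OF THE CONVERGENCE RATES OF NESTEROV SCHEMES FOR TOTAL VARIATION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss, Blanc-Féraud and Aubert showed that a scheme of Nesterov minimizes total variation to precision $\epsilon$ in $O(1/\epsilon)$ iterations on a compact convex set, and in $O(1/\sqrt\epsilon)$ iterations when a strongly convex data term is added. We derive both rates, for the same algorithms, from one four-line induction on the saddle function. The argument differentiates no function and uses no duality theorem. Their description of the dual problem follows from the rate. The strongly convex term need only be proper and lower semicontinuous. We recover their constants when the convexity parameter is the usual modulus. Under a second normalization found in their paper, we show that one constant is false and give a valid one.

**Key words.** total variation minimization, Nesterov scheme, saddle functions, duality, complexity.

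**AMS subject classifications.** 65K05, 65K10, 68U10, 90C25

## 1. Introduction.

We consider the two discrete image restoration problems

$$\inf_{u\in K} J(u) \tag{1.1}$$

and

$$\inf_{u\in\mathbb R^n} P(u),\qquad P=J+F. \tag{1.2}$$

Here $J$ is the total variation of an image with $n$ pixels and $K$ is a nonempty compact convex set. The function $F$ is proper, lower semicontinuous and strongly convex.

First order methods for such problems include dual projection [3], fast gradient [1] and primal-dual [4] algorithms. Weiss, Blanc-Féraud and Aubert [14] applied Nesterov's scheme [10] to a smoothed version of (1.1) and to the dual of (1.2). Their main results are an $O(1/\epsilon)$ bound for (1.1) (Proposition 5.3 there), a description of the dual of (1.2) (Theorem 6.1), and an $O(1/\sqrt\epsilon)$ bound for (1.2) (Proposition 6.2). Their proofs quote Nesterov's main estimate and Fenchel duality.

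We prove the three results from the definitions, and Nesterov's theorem along with them. The usual argument passes from a saddle function to its maximum, proves that this maximum is smooth, analyses the scheme, and then returns to the saddle function. We remove this round trip. The scheme needs only one property: *the best response to $x$ is, up to $\frac L2\|y-x\|^2$, a best response to $y$.* This property comes from completing a square. The convex combination in the induction is Nesterov's, and the rates are not new. Our contribution is the shorter route to them.

The sections are arranged in this way:

- Section 2 fixes the notation and proves one elementary lemma.
- Section 3 lists the steps of the classical proof.
- Section 4 proves the basic inequality.
- Sections 5 and 6 apply it to (1.1) and (1.2).
- Section 7 matches our statements with those of [14], where three misprints and one constant need attention, and compares proofs.

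## 2. Notations and definitions.

### 2.1. Notations.

Let $X=\mathbb R^n$ with $n\ge2$, and let $Y=X\times X$. Every Euclidean norm is written $|\cdot|$, and $\Pi_K$ is the Euclidean projection on $K$. The symbol $\nabla:X\to Y$ is reserved for the discrete gradient (see the appendix), whose adjoint is $-\mathrm{div}$. Their common operator norm is $\beta=\|\mathrm{div}\|_2$. The gradient of a differentiable function $E$ is written $E'$.

Put $Q=\{q\in Y:\ |q_i|\le1\text{ at every pixel }i\}$. Then $Q=-Q$, we have $|q|^2\le n$ on $Q$, and

$$J(u)=\sum_{i=1}^n|(\nabla u)_i|=\max_{q\in Q}\langle q,\nabla u\rangle. \tag{2.1}$$

The weights of the scheme are

$$\alpha_k=\frac{k+1}2,\qquad A_k=\sum_{i=0}^k\alpha_i=\frac{(k+1)(k+2)}4,\qquad \tau_k=\frac{\alpha_k}{A_k}=\frac2{k+2}.$$

They satisfy $A_{-1}=0$ and $A_k\tau_k^2\le1$.

### 2.2. Strong convexity.

**Definition 2.1.** *Let $m>0$. A function $g$ with convex domain is $m$-strongly convex for a norm $\|\cdot\|$ if, for $x,z$ in its domain and $0<t<1$,*

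$$g(tx+(1-t)z)\le tg(x)+(1-t)g(z)-\tfrac m2t(1-t)\|x-z\|^2 .$$

The norm is Euclidean unless we say otherwise. In finite dimension, a proper lower semicontinuous strongly convex function is coercive, and so has a minimizer.

**Lemma 2.2.** *If $z$ minimizes an $m$-strongly convex function $g$, then $g(x)\ge g(z)+\frac m2\|x-z\|^2$ for every $x$ in its domain.*

*Proof.* In Definition 2.1 the left side is at least $g(z)$. Subtract $g(z)$, divide by $t$, and let $t\to0$. □

## 3. The classical approach.

Let $H(q)=F^*(-\mathrm{div}\,q)$ be the dual function of (1.2), where $F^*(s)=\sup_v(\langle s,v\rangle-F(v))$. With its quoted parts written out, the proof of the rate in [14] has seven steps.

1. Prove that $H$ is differentiable and compute $H'$.
2. Prove that $H'$ is Lipschitz.
3. Integrate $H'$ to get a quadratic upper bound on $H$.
4. Run Nesterov's induction, which compares $H$ with a weighted sum of its tangent planes.
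5. Rewrite these tangent planes in terms of $F$.
6. Average the primal points, using the convexity of $F$.
7. Relate the two optimal values by Fenchel duality.

The shortest earlier route that we know for this algorithm follows Nesterov's own primal-dual argument [10], and consists of steps 1 to 6. Below, Lemma 4.1 replaces steps 1 to 3, step 5 disappears, and step 7 becomes a corollary.

## 4. One inequality for Nesterov's scheme.

### 4.1. Best responses.

Let $V$ be a finite-dimensional space with a norm $\|\cdot\|$, let $K\subset V$ be nonempty, closed and convex, and let $U$ be a set. Let $\Phi:V\times U\to\mathbb R$ be affine in its first variable. We assume that a map $b:K\to U$ and a number $L>0$ satisfy

$$\Phi(y,v)\le\Phi(y,b(x))+\tfrac L2\|y-x\|^2\qquad(x,y\in K,\ v\in U). \tag{4.1}$$

**Lemma 4.1.** *Let $B:W\to V$ be a linear map between Euclidean spaces. Let $R$ be a proper, lower semicontinuous, $m$-strongly convex function on $W$, with domain $U$. Put*

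$$\Phi(x,v)=\langle x,Bv\rangle-R(v),\qquad b(x)=\arg\max_{v\in U}\Phi(x,v).$$

*If $L\ge\|B\|^2/m$, then (4.1) holds for all $x,y\in V$.*

*Proof.* Let $r=|v-b(x)|$. Lemma 2.2, applied to $-\Phi(x,\cdot)$, gives

$$\begin{aligned}\Phi(y,v)-\Phi(y,b(x))&=\Phi(x,v)-\Phi(x,b(x))+\langle y-x,B(v-b(x))\rangle\\&\le-\tfrac m2r^2+\|B\|\,|y-x|\,r\ \le\ \tfrac{\|B\|^2}{2m}|y-x|^2.\qquad\square\end{aligned}$$

### 4.2. The scheme and its analysis.

Fix $x^0\in K$ and a lower semicontinuous function $d:K\to\mathbb R$ that is $1$-strongly convex for $\|\cdot\|$ and satisfies $d(z)\ge\frac12\|z-x^0\|^2$.

> **Algorithm 1** (Nesterov [10]).
>
> **Input:** $x^0$ and $N$. **Output:** $y^N$ and $u^0,\dots,u^N$.
>
> For $k=0,\dots,N$:
>
> 1. $u^k=b(x^k)$.
> 2. $y^k$ minimizes $\Phi(y,u^k)+\frac L2\|y-x^k\|^2$ over $y\in K$.
> 3. $z^k$ minimizes $\Psi_k(z):=Ld(z)+\sum_{i=0}^k\alpha_i\Phi(z,u^i)$ over $z\in K$.
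> 4. $x^{k+1}=\tau_{k+1}z^k+(1-\tau_{k+1})y^k$.

In the setting of Lemma 4.1, with $d(z)=\frac12|z-x^0|^2$, completing the squares gives the formulas used in [14]:

$$\eta^k=Bu^k,\qquad y^k=\Pi_K\Big(x^k-\frac{\eta^k}L\Big),\qquad z^k=\Pi_K\Big(x^0-\frac1L\sum_{i=0}^k\alpha_i\eta^i\Big). \tag{4.2}$$

**Theorem 4.2.** *Under (4.1), for all $k\ge0$, $z\in K$ and $v\in U$,*

$$\Psi_k(z)\ \ge\ A_k\Phi(y^k,v)+\tfrac L2\|z-z^k\|^2. \tag{4.3}$$

*Proof.* Put $y^{-1}=z^{-1}=x^0$ and $\Psi_{-1}=Ld$. Then (4.3) holds at rank $-1$ by the assumption on $d$. Suppose it holds at rank $k-1$. For $z\in K$, the point $w=\tau_kz+(1-\tau_k)y^{k-1}$ lies in $K$, and $w-x^k=\tau_k(z-z^{k-1})$. Hence

$$\begin{aligned}\Psi_k(z)&\ge A_{k-1}\Phi(y^{k-1},u^k)+\alpha_k\Phi(z,u^k)+\tfrac L2\|z-z^{k-1}\|^2&&\text{(rank $k-1$, tested at $u^k$)}\\&\ge A_k\big(\Phi(w,u^k)+\tfrac L2\|w-x^k\|^2\big)&&\text{($\Phi$ affine, $A_k\tau_k^2\le1$)}\\&\ge A_k\big(\Phi(y^k,u^k)+\tfrac L2\|y^k-x^k\|^2\big)&&\text{(choice of $y^k$)}\\&\ge A_k\Phi(y^k,v)&&\text{(by (4.1)).}\end{aligned}$$

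In particular $\Psi_k(z^k)\ge A_k\Phi(y^k,v)$. Since $\Psi_k$ is $L$-strongly convex with minimizer $z^k$, Lemma 2.2 gives (4.3). □

**Remark 4.3.** Nesterov's theorem, quoted as Theorem 5.1 in [14], is a special case, although we shall not need it. Let $E$ be convex on $K$, with $E'$ $L$-Lipschitz from $\|\cdot\|$ to the dual norm. Take $U=K$, $b(x)=x$ and $\Phi(x,v)=E(v)+\langle E'(v),x-v\rangle$. Convexity and integration along $[x,y]$ give

$$\Phi(y,v)\le E(y)\le\Phi(y,x)+\tfrac L2\|y-x\|^2,$$

so (4.1) holds. Then (4.3) with $v=y^k$ gives $E(y^k)-E(z)\le Ld(z)/A_k$. A prox-function of modulus $\sigma$ is handled by dividing it by $\sigma$.

## 5. The total variation under a convex constraint.

Let $K\subset X$ be nonempty, closed and convex, let $\mu>0$, and let $d(z)=\frac12|z-x^0|^2$. In Lemma 4.1 take $B=-\mathrm{div}$ and $R=\frac\mu2|\cdot|^2$ with domain $Q$. Thus

$$\Phi(x,q)=\langle\nabla x,q\rangle-\frac\mu2|q|^2,\qquad b(x)_i=\frac{(\nabla x)_i}{\max(\mu,|(\nabla x)_i|)},\qquad L=\frac{\beta^2}\mu .$$

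The vector $-\mathrm{div}\,b(x)$ is the one in [14, (5.6)], so Algorithm 1 is the smoothing scheme of that paper.

**Proposition 5.1** ([14, Proposition 5.3]). *For every $z\in K$,*

$$J(y^N)-J(z)\le\frac{n\mu}2+\frac{4\beta^2d(z)}{\mu(N+1)(N+2)}. \tag{5.1}$$

*If $K$ is bounded, $D=\max_Kd$, $\mu=\epsilon/n$ and $N=\lfloor2\sqrt2\,\beta\sqrt{Dn}/\epsilon\rfloor+1$, then $0\le J(y^N)-\min_KJ\le\epsilon$.*

*Proof.* Choose $q\in Q$ with $\langle\nabla y^N,q\rangle=J(y^N)$. By (2.1), $\Phi(z,\cdot)\le J(z)$ on $Q$. So (4.3) gives

$$J(y^N)-\frac{n\mu}2\le\Phi(y^N,q)\le\frac{\Psi_N(z)}{A_N}\le J(z)+\frac{Ld(z)}{A_N},$$

which is (5.1). For the stated $\mu$ and $N$, each term on the right of (5.1) is at most $\epsilon/2$. □

## 6. The Lagrangian problem with a strongly convex data term.

Let $F:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $m$-strongly convex, and let $\bar u$ minimize $P=J+F$. In Lemma 4.1 take $B=\nabla$ and $R=F$, so that

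$$\Phi(q,u)=\langle q,\nabla u\rangle-F(u).$$

By (2.1) and the definition of $H(q)=F^*(-\mathrm{div}\,q)$, for $q\in Q$ and $u\in\operatorname{dom}F$ we have

$$-P(u)=\min_Q\Phi(\cdot,u)\ \le\ \Phi(q,u)\ \le\ \max\Phi(q,\cdot)=H(q). \tag{6.1}$$

### 6.1. The rate of convergence.

Run Algorithm 1 with $K=Q$, $x^0=0$, $d=\frac12|\cdot|^2$ and any $L\ge\beta^2/m$. This is Algorithm 3 of [14]. Put

$$\bar u^N=\frac1{A_N}\sum_{i=0}^N\alpha_iu^i,\qquad\delta_N=\frac{Ln}{2A_N}=\frac{2Ln}{(N+1)(N+2)}.$$

**Theorem 6.1** (cf. [14, Proposition 6.2]). *For every $N\ge0$,*

$$P(\bar u^N)+H(y^N)\le\delta_N. \tag{6.2}$$

*Consequently $H(y^N)-\inf_QH\le\delta_N$, and*

$$\tfrac m2|\bar u^N-\bar u|^2\le P(\bar u^N)-P(\bar u)\le\delta_N. \tag{6.3}$$

*Proof.* We have $d\le n/2$ on $Q$, and $\Phi(z,\cdot)$ is concave. So (4.3) gives

$$\Phi(y^N,v)\le\Psi_N(z)/A_N\le\delta_N+\Phi(z,\bar u^N).$$

Maximizing over $v$ and minimizing over $z\in Q$ yields (6.2). By (6.1), $P(\bar u^N)\ge-\inf_QH$ and $H(y^N)\ge-P(\bar u)$, which gives the two bounds by $\delta_N$. The left inequality in (6.3) is Lemma 2.2 for $P$. □

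### 6.2. The dual problem.

**Theorem 6.2** (cf. [14, Theorem 6.1]). *The functions $F^*$ and $H$ are differentiable, $b(q)=(F^*)'(-\mathrm{div}\,q)$, and $H'$ is $\beta^2/m$-Lipschitz. Moreover $\min P=-\min_QH$, and every minimizer $\bar q$ of $H$ on $Q$ satisfies*

$$\bar u=(F^*)'(-\mathrm{div}\,\bar q),\qquad(\nabla\bar u)_i=-|(\nabla\bar u)_i|\,\bar q_i\quad\text{for all }i. \tag{6.4}$$

*Proof.*

1. We have $\Phi(y,b(x))=H(x)+\langle y-x,\nabla b(x)\rangle$. This quantity is at most $H(y)$ and, by Lemma 4.1, at least $H(y)-\frac L2|y-x|^2$. So $H$ is differentiable and $H'(x)=\nabla b(x)$. The same argument with $B=\mathrm{Id}$ shows that $(F^*)'(s)$ exists and maximizes $\langle s,\cdot\rangle-F$. This gives the formula for $b$.

2. Let $h=b(x)-b(y)$. Adding the inequalities of Lemma 2.2 for $-\Phi(x,\cdot)$ and $-\Phi(y,\cdot)$ gives $m|h|^2\le\langle x-y,\nabla h\rangle\le\beta|x-y||h|$. Hence $|H'(x)-H'(y)|\le\beta|h|\le\frac{\beta^2}m|x-y|$.

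3. The continuous function $H$ has a minimizer $\bar q$ on the compact set $Q$. By (6.1) and (6.2), $0\le P(\bar u)+H(\bar q)\le\delta_N\to0$. So both inequalities in (6.1) are equalities at $(\bar q,\bar u)$. The right one says that $\bar u=b(\bar q)$. The left one says that $\langle\bar q_i,(\nabla\bar u)_i\rangle=-|(\nabla\bar u)_i|$ for each $i$. Since $|\bar q_i|\le1$, this gives (6.4). □

## 7. Discussion.

### 7.1. Comparison with the original statements.

We have corrected three misprints of [14].

- The coefficient of $y^k$ in $x^{k+1}$ is printed as $\frac{k+1}{k+2}$. A convex combination requires $\frac{k+1}{k+3}$, as in [10].
- The sum defining $\bar u^N$ must start at $i=0$, as in its definition in [14, §9.4].
- The minus sign in the second formula of (6.4) is missing from [14, (6.10)]. It is forced by the extremality relation [14, (6.4)].

That paper takes $L=2\beta^2/\sigma$, and its Proposition 6.2 asserts

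$$P(\bar u^N)-P(\bar u)\le\frac{4\beta^2n}{\sigma(N+1)(N+2)},\qquad|\bar u^N-\bar u|\le\frac{2\sqrt2\,\beta\sqrt n}{\sigma N}. \tag{7.1}$$

The parameter $\sigma$ has two meanings there. In the proof of the distance bound [14, §9.4] it is the usual modulus, $m=\sigma$. With this meaning, (6.3) gives both bounds of (7.1) as printed.

Definition 2.7 of [14] asks only that $\langle F'(u)-F'(v),u-v\rangle\ge\frac\sigma2|u-v|^2$, which means $m=\sigma/2$. Then Theorem 6.2 gives the printed Lipschitz constant $2\beta^2/\sigma$, and (6.3) gives the first bound of (7.1) as printed. It gives the second with $4$ in place of $2\sqrt2$. No proof can recover the printed value in this case:

**Proposition 7.1.** *On every sufficiently large square grid there are a $1$-strongly convex quadratic $F$ and an integer $N\ge1$ for which the second bound of (7.1) fails, with $\sigma=2$ and $L=\beta^2$.*

The example is in the appendix. None of the proofs above depends on it.

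### 7.2. Comparisons with other proofs.

The complete proof of the rate for (1.2) consists of Lemmas 2.2 and 4.1 and Theorems 4.2 and 6.1. An iteration solves three optimization problems, for $u^k$, $y^k$ and $z^k$, and the argument uses the optimality of each once. Because $v$ is left free in (4.3), the induction hypothesis can be tested at the next response $u^k$. This replaces the tangent inequality for $H$. The dual function appears only in the conclusion, and its smoothness plays no part in the rate. Likewise, Section 5 needs neither the smoothed total variation nor its gradient.

The closest earlier work is [10], from which we take the sums $\Psi_k$, the point $w$, the quadratic smoothing and the averaging of responses. Induction on a primal-dual inequality also underlies Nesterov's excessive gap technique [11]. Devolder, Glineur and Nesterov [6] observed that the scheme needs only a two-sided bound by affine models, and (4.1) is a form of that condition with the objective eliminated. The square completed in Lemma 4.1 is the classical reason why strong convexity makes a conjugate smooth. We use it before taking the supremum over $v$.

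The general frameworks of Tseng [12], Diakonikolas and Orecchia [7], and Gutman and Peña [9] take smoothness of the objective as an input for acceleration. For (1.2) that smoothness has to be established first, as in the dual analysis of [5]. Wang and Abernethy [13] work, as we do, with a saddle function. They combine two regret bounds with the Lipschitz continuity of the gradient, and treat a variant with a smaller step in which $y^k$ is an average. More recently, Burns and Liang [2] obtained accuracy certificates for other averaging schemes, and Grimmer and Wang [8] derived primal-dual bounds from primal ones for unconstrained problems.

## 8. Conclusion.

Both rates of [14] are instances of inequality (4.3). The image is the first variable of the saddle function for (1.1), and the second for (1.2). Letting $N\to\infty$ in the second instance gives strong duality and the extremality relations. Sections 5 and 6 use only the linearity of $\nabla$, so they apply to any other nonzero linear transform.

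## 9. Appendix.

### 9.1. The discrete gradient.

As in [3, 14], $(\nabla u)(i,j)=\big(u(i+1,j)-u(i,j),\ u(i,j+1)-u(i,j)\big)$, where a difference that leaves the grid is set to $0$. Testing on an image supported on one pixel shows that $\beta\ge1$.

### 9.2. Proof of Proposition 7.1.

Take a $p\times p$ grid, so that $n=p^2$. Let $e\in Q$ equal $(1,0)$ where $i<p$ and $0$ where $i=p$. Thus $|e|^2=p(p-1)$. Let $f(i,j)=\kappa i$, so that $\nabla f=\kappa e$, and choose

$$\kappa=\frac9{10}\,\frac{|e|^2}{p\sum_{i=1}^pi^2},\qquad\text{which gives}\qquad|f|^2=\tfrac9{10}\kappa|e|^2 .$$

Put $\lambda=\kappa/\beta^2$. Then $\lambda\to0$ as $p\to\infty$.

Let $c=-\mathrm{div}\,e-f$. We have $\langle c,f\rangle=\kappa|e|^2-|f|^2>0$. So the symmetric matrix $M=\mathrm{Id}+cc^{T}/\langle c,f\rangle$ satisfies $M\succeq\mathrm{Id}$ and $Mf=-\mathrm{div}\,e$. Define the $1$-strongly convex function

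$$F(u)=\tfrac12\langle M(u-f),u-f\rangle .$$

The best response to $-\xi e$ solves $M(u-f)=-\xi Mf$, so $b(-\xi e)=(1-\xi)f$. In particular $H(-e)=-F(0)=-P(0)$, and (6.1) shows that $\bar u=0$.

By (4.2) and induction, $x^k=-\xi_ke$ with $\xi_0=0$ and $\xi_k\in[0,1]$, and

$$y^k=-\min\big(1,\ \xi_k+\lambda(1-\xi_k)\big)\,e,\qquad z^k=-\min\Big(1,\ \lambda\sum_{i=0}^k\alpha_i(1-\xi_i)\Big)\,e .$$

Therefore

$$\xi_{k+1}\le\frac{2\lambda A_k}{k+3}+\frac{k+1}{k+3}(\xi_k+\lambda)=\frac{k+1}{k+3}\Big(\xi_k+\lambda\,\frac{k+4}2\Big).$$

Since $k(k+5)+4(k+4)\le(k+3)(k+6)$, induction gives $\xi_k\le\lambda k(k+5)/8$. The identity

$$\sum_{k=0}^Nk(k+1)(k+5)=\tfrac14N(N+1)(N+2)(N+7)$$

then shows that $\bar u^N=tf$ with $t\ge1-\lambda N(N+7)/16$. For $N=\lfloor2/\sqrt\lambda\rfloor$ we obtain, as $p\to\infty$,

$$\frac{N|\bar u^N-\bar u|}{\beta\sqrt n}\ \ge\ N\sqrt\lambda\,\sqrt{\frac{9(p-1)}{10p}}\,\Big(1-\frac{\lambda N(N+7)}{16}\Big)\ \longrightarrow\ \sqrt{\frac{81}{40}}>\sqrt2 .$$

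With $\sigma=2$, (7.1) would bound the left side by $\sqrt2$. Omitting the term $i=0$ from $\bar u^N$ changes $t$ by $O(N^{-2})$ and leaves the limit unchanged. □
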